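# Safety of Pruned Online Search over All Finite MDPs Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning can leave online search worse than the base policy it is meant to improve. Issakkimuthu, Fern and Tadepalli describe pruning by a choice function and prove that consistent, monotonic choice functions are safe. We show that their conditions cannot be extended to an effective characterization. Consider choice functions given by a finite table that reads only the actions on a path and which of its states coincide, with ties broken toward the base policy. Safety of such a table on all finite MDPs is undecidable, with three actions, exact leaf values and any fixed discount factor $\gamma$. For $\gamma\ge0.87$, no algorithm can even separate safe tables from those that lose a constant fraction of the value range. On a given state space and for rational $\gamma$, safety is $\forall\mathbb R$-complete at constant horizon. We also determine what remains of their bound for inexact leaf values when monotonicity is weakened to safety itself. Their constant $2/(1-\gamma)$ becomes exactly $2/(1-2\gamma)$ for $\gamma<1/2$, and no finite constant works for $\gamma\ge1/2$.

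## 1 Introduction

An agent with a cheap base policy and a model can spend extra computation on lookahead before each decision. Because the full tree is too large, it expands only some of the actions at each node. A search pruned in this way may pay now for a later reward, and then fail to see that reward when it plans again. It can therefore do worse than the base policy, even with an exact model and exact leaf values.

Issakkimuthu, Fern and Tadepalli [8] study this problem through the *choice function*, which lists the actions expanded after each path. They call a search *safe* if it is never worse than the base policy. They show that consistency and monotonicity imply safety, and they bound the loss when leaf values are inexact. These conditions are only sufficient. We ask whether they can be relaxed to a test that accepts every safe choice function, and whether the bound for inexact leaves would survive.

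Our main result is that no such test exists for *rules*, the choice functions that do not depend on the names of states. A rule is a finite table that applies to MDPs of every size. Throughout, ties at the root go to the base action. We prove the following.

- Safety of a three-action rule on all finite stochastic MDPs is undecidable for every discount factor $\gamma$. For $\gamma\ge0.87$, its worst-case loss cannot be approximated either (Theorem 1).
- If the state space is given and $\gamma$ is rational, safety is decidable but complete for the universal theory of the reals, even at constant horizon (Theorem 2).
- For $\gamma<1/2$, every safe choice function loses at most $2\epsilon\gamma^h/(1-2\gamma)$ under leaf error $\epsilon$ and minimum depth $h$. This constant is optimal, and there is no finite constant for $\gamma\ge1/2$ (Theorem 3).
- The worst-case loss of a rule can be computed to any accuracy for algebraic $\gamma<1/2$. This fails for a sequence of algebraic discount factors decreasing to $1/2$ (Theorem 4).

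All the lower bounds come from one construction. The search compares two plans that pay the same costs in different orders. The orders are chosen so that the worst case is a tie or nearly one. A tiny difference deep in the tree then decides whether the agent pays a cost forever.

## 2 Related Work

Policy rollout [17] is safe by the policy improvement theorem, and Bertsekas, Tsitsiklis and Wu [3] give sufficient conditions for rollout of a heuristic to improve on it. Efroni, Ghavamzadeh and Mannor [5] analyze online planning with unpruned multi-step lookahead. The closest work is [8], which covers rollout, limited discrepancy search [6] and pruning by action rank. We know of no earlier result on the complexity of recognizing safe choice functions.

Undecidability is known for planning under partial observability [12] and for probabilistic temporal-epistemic model checking [18]. In those problems the model is given. Here the search procedure is given, has finite depth, and must work on every fully observable model. Reachability in parametric MDPs has variants that are $\exists\mathbb R$-complete [10], but there the input constrains the transition probabilities. In our problem all probabilities and rewards are free.

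Our encoding of integers by collision probabilities is not new. It follows the reduction of Hatami and Norine [7], which was adapted to power sums by Blekherman, Raymond and Wei [4] and by Acevedo, Blekherman, Debus and Riener [2]. We include a short proof of the version we need. The repeated squaring in Theorem 2 is a standard device (see [14]), and double zeros of series with coefficients in $\{-1,0,1\}$ are studied in [15]. Our contribution is to turn these ingredients into failures of online search, and to identify the threshold at $1/2$.

## 3 Problem Setup

An MDP $\langle S,A,P,R\rangle$ has finite state and action sets, transition probabilities $P_{ss'}(a)$ and rewards $R(s,a)$. The discount factor is $\gamma\in(0,1)$, and $V^\sigma$ is the value function of a policy $\sigma$. We number the actions $0,1,\dots$ in each state so that the base policy is $\pi(s)=0$.

**Choice Functions.** A path $p$ alternates between states and actions, and its length is its number of actions. A choice function $\psi$ assigns each path a set $\psi(p)\subseteq A$ of offered actions. The search tree at $s$ consists of the paths from $s$ that use only offered actions. Its leaves are the paths with $\psi(p)=\emptyset$.

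All our choice functions have bounded depth and are *consistent*, meaning that they offer action $0$ at every node other than a leaf. The least depth of a leaf is $h(\psi)\ge1$. If all leaves have depth $H$, we say that $\psi$ has *horizon* $H$.

Let $u:S\to\mathbb R$ be a leaf evaluation function, and let $p$ end in $s$. Set $V(p)=u(s)$ if $p$ is a leaf, and otherwise
$$V(p)=\max_{a\in\psi(p)}Q(p;a),\qquad Q(p;a)=R(s,a)+\gamma\sum_{s'}P_{ss'}(a)\,V(p;a;s').$$
The online policy $\Pi^\psi_u$ selects a root action maximizing $Q(s;a)$, with ties going to the lowest number.

A choice function is *monotonic* if deleting the first state and action of a path never removes an offered action. For monotonic $\psi$, Theorem 1 of [8] states that
$$\|u-V^\pi\|_\infty\le\epsilon\quad\Longrightarrow\quad V^\pi-V^{\Pi^\psi_u}\le\frac{2\epsilon\gamma^{h(\psi)}}{1-\gamma}.\tag{1}$$

**Rules.** The *equality pattern* of a sequence of states $s_0,\dots,s_n$ is the set $\{(i,j):s_i=s_j\}$. A *rule* is a choice function that depends only on the actions of a path and its equality pattern. It is a finite table, and it defines a search on every state set. Rollout and limited discrepancy search are rules. So is top-$k$ pruning with a history-independent ranking, once actions are numbered by rank.

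**Safety and Loss.** Unless stated otherwise, leaf values are exact, so that $u=V^\pi$ and the online policy is $\pi'=\Pi^\psi_{V^\pi}$. A choice function on $S$ is *safe at $\gamma$* if $V^{\pi'}\ge V^\pi$ in every MDP with state set $S$. A rule is safe at $\gamma$ if this holds for every finite $S$.

For rewards in $[0,1]$, the *loss* at $s$ is $(1-\gamma)(V^\pi(s)-V^{\pi'}(s))$. Let $L_\gamma(\psi)\in[0,1]$ be its supremum over all such MDPs and states. A positive affine change of rewards does not affect decisions, so $\psi$ is safe at $\gamma$ exactly when $L_\gamma(\psi)=0$.

**Advantages.** Let $r(s,a)=R(s,a)+\gamma\sum_{s'}P_{ss'}(a)V^\pi(s')-V^\pi(s)$, so that $r(s,0)=0$. The performance difference identity [11] reads
$$V^\sigma(s)-V^\pi(s)=\mathbb E_\sigma\Big[\sum_{j\ge0}\gamma^j\,r(s_j,\sigma(s_j))\;\Big|\;s_0=s\Big].\tag{2}$$
Subtracting $V^\pi(s)$ from the value of every node with last state $s$ changes no decision. It replaces $R$ by $r$ and exact leaf values by $0$. We compute tree values in this form in Sections 4 and 5.

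## 4 Scripted Choice Functions

All our constructions use $A=\{0,1,2\}$. The root offers actions $0$ and $1$, and each begins a prescribed sequence of self-loops.

### 4.1 Scripts

A pair of *scripts* consists of words $w^0,w^1\in\{0,1\}^n$ with equally many ones, where $w^i$ starts with the letter $i$. A pair of *tails* consists of choice functions $\phi_0,\phi_1$ with a common horizon $H'$. Call a path *on script $i$* if all its states equal the root and its actions form a nonempty prefix of $w^i$.

The resulting *scripted choice function* has horizon $n+H'$. Before that depth it is defined as follows.

- The root offers $\{0,1\}$.
- A path on script $i$ of length less than $n$ offers $0$ and the next letter of $w^i$.
- After $n$ steps on script $i$, the tail $\phi_i$ is applied to the rest of the path.
- Every other path offers only $0$.

This is a rule whenever the tails are rules.

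Give each letter $0$ the weight $x$ and each letter $1$ the weight $y$, and let the weight of a word be the product over its letters. Both scripts have the same weight $\theta(x,y)$. Let $B_i(x,y)$ be the sum, over the ones in $w^i$, of the weight of the prefix preceding that one. Put
$$\alpha(x,y)=B_1(x,y)-B_0(x,y).$$

**Lemma 1.** *Fix a root $s$. Let $x=\gamma P_{ss}(0)$, $y=\gamma P_{ss}(1)$ and $\rho=r(s,1)$. Let $X_i$ be the value of the tree of $\phi_i$ at $s$, and put $Z_i=\rho B_i+\theta X_i$. If $\rho<0$, then $Q(s;0)=\max(0,Z_0)$, and the search selects action $1$ if and only if $Z_1>\max(0,Z_0)$.*

*Consequently, the choice function is safe at $\gamma$ if $\alpha\ge0$ on $[0,\gamma]^2$ and $X_1\le X_0$ at every state of every MDP.*

*Proof.* A path that leaves its script has value $0$ from then on. A plan starting with action $i$ can follow $w^i$ for as long as the state remains $s$, and then play the tail optimally. This earns $Z_i$. Its only alternative is to abandon the script at some later letter $1$, which earns $\rho$ times a partial sum of $B_i$.

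For $i=0$ the best such alternative earns $0$, by leaving at the first letter $1$. For $i=1$ every such alternative earns at most $\rho<0$. This proves the first claim.

Under the hypotheses of the second claim, $\rho<0$ implies
$$Z_1-Z_0=\rho\,\alpha+\theta\,(X_1-X_0)\le0.\tag{3}$$
So the online policy never selects an action with negative advantage, and (2) gives safety. ∎

### 4.2 Tests

A *test* is a pair $(E_0,E_1)$ of sets of closed walks $s_0,s_1,\dots,s_T=s_0$, all with the same number $T$ of steps. A *witness* for the test is a finite Markov chain with a start state $v$ such that $\Pr_v(E_1)>\Pr_v(E_0)$.

Given a test and an integer $\ell\ge1$, define tails of horizon $\ell+T+1$. The tail $\phi_i$ offers $\{0,2\}$ for $\ell$ steps and then $\{0\}$ for $T$ steps. At its last step it offers $\{0,2\}$ if the preceding $T$ steps form a walk in $E_i$, and $\{0\}$ otherwise.

**Lemma 2.** *Consider a scripted choice function with these tails.*

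*(a) If the test has no witness and $\alpha\ge0$ on $[0,\gamma]^2$, the choice function is safe at $\gamma$.*

*(b) Given a witness, $\beta\in(0,1]$ and $c\in(0,1)$, there is an MDP with rewards in $[0,1]$ on the states of the witness and one more state $s^*$, with the following properties. At $s^*$ we have $x=\gamma\beta$, $y=\gamma$, $\rho=-c$ and*
$$X_i=(1-c)\Big(\frac{1-\gamma^\ell}{1-\gamma}+\gamma^{\ell+T}\,{\Pr}_v(E_i)\Big).\tag{4}$$
*If the search selects action $1$ at $s^*$, the loss there is $c$.*

*Proof.* (a) A node with state $s$ at depth $\ell$ of $\phi_i$ has value $\gamma^T\Pr_s(E_i)\max(0,r(s,2))$, where the probability refers to the chain of action $0$. This value is no larger for $i=1$ than for $i=0$. The two tails agree above that depth, so $X_1\le X_0$ and Lemma 1 applies.

(b) Let action $0$ follow the witness chain. At $s^*$, let it stay with probability $\beta$ and move to $v$ otherwise. In every state, action $1$ is a self-loop and action $2$ leads to $v$. Give actions $0,1,2$ the rewards $c,0,1$ in every state.

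Then $V^\pi\equiv c/(1-\gamma)$, and the advantages are $0$, $-c$ and $1-c$. In each of the first $\ell$ steps of a tail, action $2$ is optimal: declining it forfeits $1-c$ now and gains at most $1-c$ later. This gives (4). If the online policy selects action $1$ at $s^*$, it stays there and earns nothing. ∎

## 5 Undecidability of Safety

By a *root* of an integer polynomial we mean a zero whose coordinates are positive integers.

**Theorem 1.** *There is an algorithm that turns an integer polynomial $D$ and an integer $\ell\ge1$ into a three-action rule $\psi$ with the following properties.*

*(a) If $D$ has no root, then $\psi$ is safe at every $\gamma\in(0,1)$.*

*(b) If $D$ has a root, then $\psi$ is unsafe at every $\gamma\in(0,1)$. If moreover $\gamma\ge0.87$ and $\gamma^\ell\le1/10$, then*
$$L_\gamma(\psi)\ge\frac1{1+60(1-\gamma)}.$$

The lower bound is $1/7$ at $\gamma=0.9$, and it tends to the largest possible loss as $\gamma\to1$. In the MDP that attains it, the online policy has value zero.

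**Corollary 1.** *Fix $\gamma\in(0,1)$.*

1. *Every recursively enumerable set of rules that are safe at $\gamma$ omits a three-action rule that is safe at all discount factors. In particular, safety at $\gamma$ is undecidable.*
2. *If $\gamma\ge0.87$, no algorithm separates rules with $L_\gamma=0$ from rules with $L_\gamma\ge1/(1+60(1-\gamma))$.*
3. *If $\gamma$ is algebraic, no computable function of an unsafe rule bounds the number of states in its smallest counterexample.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [13], the polynomials without a root are not recursively enumerable. Together with Theorem 1 this gives the first two claims. Safety on MDPs of a given size is a first-order sentence over the reals, hence decidable [16]. A computable size bound would therefore contradict the first claim. ∎

The first claim applies to any sufficient condition that can be verified by a finite certificate, however long the certificate is.

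### 5.1 Proof of Theorem 1

We need one more lemma, which is proved in the appendix.

**Lemma 3.** *From an integer polynomial $D$ one can compute a test, depending only on equality patterns, that has a witness if and only if $D$ has a root. If there is a witness, there is one with rational probabilities.*

*Proof of Theorem 1.* Use the test from Lemma 3, the tails of Section 4.2 and the scripts
$$\begin{aligned}w^0&=01\;10\;10\;01\;01\;10\;01\;01\;01,\\ w^1&=10\;01\;01\;01\;10\;01\;01\;10\;10.\end{aligned}$$
Put $t=xy$ and number the two-letter blocks from $0$ to $8$. Block $j$ contributes $t^j$ to $B_i$ if it is $10$, and $xt^j$ if it is $01$. Hence $\theta=t^9$ and
$$\begin{aligned}\alpha&=(1-x)(1-t-t^2+t^4-t^5+t^7+t^8)\\&=(1-x)(1-t+t^2)(1-t^2-t^3)^2.\end{aligned}$$
This is nonnegative on $[0,1]^2$, so Lemma 2(a) proves (a).

Now suppose that $D$ has a root, and take the MDP of Lemma 2(b). By (4), $X_1>X_0>0$, and $X_i/(1-c)$ does not depend on $c$. For any $\gamma$, with $\beta=1$ and $c$ small enough, we therefore have $Z_1>\max(0,Z_0)$. So the rule is unsafe.

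For the quantitative bound, let $t_*$ be the positive solution of $t^2+t^3=1$. It satisfies $0.754<t_*<0.7569=0.87^2$. For $\gamma\ge0.87$ choose
$$\beta=t_*/\gamma^2,\qquad c=\frac1{1+60(1-\gamma)}.$$
Then $t=t_*$ and $\alpha=0$, so $Z_1>Z_0$. Also $\theta=t_*^9>0.078$ and $B_1<1/(1-t_*)<4.2$. Since $(1-c)/(1-\gamma)=60c$ and $\gamma^\ell\le1/10$, equation (4) gives $X_1\ge54c$. Thus
$$Z_1>(-4.2+0.078\cdot54)\,c>0.$$
By Lemma 1 the search selects action $1$ at $s^*$, and the loss is $c$. ∎

The proof of (a) uses our tie-breaking convention only where $t=t_*$, since otherwise (3) is strict. The number $t_*$ is irrational, and the strict inequalities in (b) survive a small change of $\beta$. So for rational $\gamma$ and MDPs with rational probabilities, Theorem 1 holds however ties are broken.

### 5.2 Fixed State Spaces

Suppose now that $S$ is given and that $\psi$ is a table with one entry per path, free to depend on the names of states. The class $\forall\mathbb R$ consists of the problems reducible in polynomial time to the universal theory of the reals. It contains coNP.

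**Theorem 2.** *There is an absolute constant $H$ such that, for every fixed rational $\gamma\in(0,1)$, the following problem is $\forall\mathbb R$-complete: given a finite set $S$ and the table of a three-action choice function on $S$ with horizon $H$, decide whether it is safe at $\gamma$.*

The proof is in the appendix. Monotonicity of such a table can be checked in polynomial time. By Theorem 2, safety does not even have short, efficiently checkable certificates unless NP = coNP.

## 6 The Discount Threshold

The construction above relies on later rewards being able to offset the first reward exactly. For $\gamma<1/2$ this is impossible, because the first step outweighs all later steps together.

**Lemma 4.** *Let $\sigma$ be a policy with $\sigma(s)\in\psi(s)$ for all $s$, and add a bonus $\lambda\ge0$ to every reward $R(s,\sigma(s))$. With exact leaf values in both MDPs, each difference $Q(s;\sigma(s))-Q(s;a)$ with $a\ne\sigma(s)$ increases by at least $\lambda(1-2\gamma)/(1-\gamma)$. Moreover, $V^\pi-V^\sigma$ decreases by at most $\lambda/(1-\gamma)$.*

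*Proof.* The value $Q(s;a)$ is the best return of a plan that starts with $a$, obeys $\psi$ until it reaches a leaf, and then follows $\pi$. A plan starting with $\sigma(s)$ gains at least $\lambda$, while any other plan gains at most $\lambda\gamma/(1-\gamma)$. Finally, $V^\sigma$ rises by $\lambda/(1-\gamma)$ and $V^\pi$ does not fall. ∎

**Inexact Leaf Values.** The next theorem gives the exact price of replacing monotonicity by safety in (1). Let $\kappa(\gamma)=2/(1-2\gamma)$ for $\gamma<1/2$, and $\kappa(\gamma)=\infty$ otherwise.

**Theorem 3.** *(a) If $\gamma<1/2$, $\psi$ is safe at $\gamma$ and $\|u-V^\pi\|_\infty\le\epsilon$, then*
$$V^\pi-V^{\Pi^\psi_u}\le\frac{2\epsilon\gamma^{h(\psi)}}{1-2\gamma}.$$
*(b) Let $\gamma\in(0,1)$ and $0<\kappa<\kappa(\gamma)$. There are a three-action rule $\psi$ that is safe at $\gamma$, a deterministic three-state MDP and a function $u$ with $\|u-V^\pi\|_\infty=\epsilon>0$ such that $V^\pi-V^{\Pi^\psi_u}>\kappa\,\epsilon\gamma^{h(\psi)}$ at some state.*

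*Proof.* (a) Let $\sigma=\Pi^\psi_u$ and $h=h(\psi)$. Leaf errors move each root action value by at most $\epsilon\gamma^h$. So with exact leaves, $\sigma(s)$ is within $2\epsilon\gamma^h$ of the best action.

Apply Lemma 4 with any $\lambda>2\epsilon\gamma^h(1-\gamma)/(1-2\gamma)$. In the new MDP, $\sigma$ is the online policy for exact leaves, so safety gives $V^\pi-V^\sigma\le0$ there. In the original MDP it follows that $V^\pi-V^\sigma\le\lambda/(1-\gamma)$. Now let $\lambda$ decrease to its bound.

(b) We first choose the scripts. There are finite nonempty sets $I$ of positive integers for which $\sum_{j\in I}\gamma^j$ is below $1$ and arbitrarily close to $\min(1,\gamma/(1-\gamma))$. For $\gamma\le1/2$, take initial segments. For $\gamma>1/2$, scan $j=1,2,\dots$ and include $j$ whenever the sum stays below $1$. By induction, the gap after step $j$ is at most $\gamma^{j+1}/(1-\gamma)$.

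Number the positions of a word from $0$, and take the length $n$ large. Let $w^0$ have its ones at the positions in $I$. Let $w^1$ have its ones at position $0$ and at the last $|I|-1$ positions. Then $B_0<1\le B_1$ on $[0,\gamma]^2$. The value $\alpha_*=\alpha(\gamma,\gamma)>0$ can be made arbitrarily close to $\max(0,(1-2\gamma)/(1-\gamma))$, so we may assume that $\kappa(1-\gamma)\alpha_*<2$.

The tails have horizon $3$, so $H=n+3$. The tail $\phi_0$ offers $\{0,2\}$, $\{0,2\}$ and $\{0\}$ in turn. The tail $\phi_1$ offers $\{0,2\}$ and then $\{0\}$. At its third step it offers $\{0,2\}$ if the second step was a self-loop, and $\{0\}$ otherwise.

At depth $1$ and state $s$, the tail $\phi_0$ has value $\max(0,r(s,2))$, and $\phi_1$ has $\gamma P_{ss}(0)$ times that value. Thus $X_1\le X_0$ in every MDP, and the rule is safe by Lemma 1.

The MDP has states $s^*,v,g$. Action $0$ fixes $s^*$ and $v$ and sends $g$ to $v$. Action $1$ is always a self-loop. Action $2$ sends $s^*$ to $v$ and the other states to $g$. All rewards are zero except $R(s^*,1)=-c$ and $R(s^*,2)=b$. We choose
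$$\kappa(1-\gamma)\gamma^H<c<2\gamma^H/\alpha_*,$$
and then $b>0$ large enough that $Z_0>0$. Here $V^\pi=0$, and $X_0=X_1=b$ at $s^*$.

Set $u(g)=1$ and $u=-1$ elsewhere, so that $\epsilon=1$. Every plan starting with action $0$ at $s^*$ also ends with action $0$, so its leaf is not $g$. That root action has value $Z_0-\gamma^H$. The plan that follows $w^1$ and then plays $2,0,2$ ends in $g$ and has value
$$Z_1+\gamma^H=Z_0-c\alpha_*+\gamma^H>Z_0-\gamma^H.$$
The online policy therefore repeats action $1$ forever and falls short of $\pi$ by $c/(1-\gamma)>\kappa\gamma^H$. ∎

**Approximating the Loss.** Exact safety is undecidable even for small $\gamma$. Below the threshold, however, a large loss always appears on an MDP whose size does not depend on the rule or its horizon.

**Theorem 4.** *(a) For $\gamma<1/2$ and $\eta\in(0,1)$ there is $N=N(\gamma,\eta,|A|)$ such that every rule $\psi$ has loss at least $L_\gamma(\psi)-\eta$ on some MDP with at most $N$ states. For algebraic $\gamma<1/2$, the value $L_\gamma(\psi)$ can be computed to any accuracy.*

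*(b) For $k\ge2$, let $\gamma_k$ be the positive solution of $\gamma+\gamma^2+\dots+\gamma^k=1$, so that $\gamma_k$ decreases to $1/2$. No algorithm separates three-action rules with $L_{\gamma_k}=0$ from those with $L_{\gamma_k}\ge4^{-k-2}$.*

The proof is in the appendix.

## 7 Summary

Monotonicity cannot be relaxed to an effective characterization of the safe rules, and on a given state space any complete test is $\forall\mathbb R$-hard. Monotonicity also protects against leaf errors better than safety alone does, by the factor $(1-\gamma)/(1-2\gamma)$ in the bound for $\gamma<1/2$ and by an unbounded factor otherwise.

Two questions remain open. Our undecidability proof uses states with many random successors, so it does not settle safety on deterministic MDPs. We also do not know whether the loss can be approximated for the discount factors in $[1/2,0.87)$ other than the $\gamma_k$.

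## Appendix: Omitted Proofs

The proof of Lemma 3 uses the following rounding fact.

**Lemma 5.** *Let $(p_\omega)$ be a finite probability vector, and put $q=\sum p_\omega^2$ and $z=\sum p_\omega^3$. Then $z\ge q^2$. If $z-q^2\le\tau^3q^2$ with $0<\tau\le1/2$, then $|nq-1|\le2\tau$ for some positive integer $n$.*

*Proof.* Draw $\omega$ with probability $p_\omega$. The random variable $p_\omega$ has mean $q$ and variance $z-q^2$. By Chebyshev's inequality, the outcomes with $|p_\omega-q|\le\tau q$ have total mass at least $1-\tau$. If there are $n$ of them, then $nq(1-\tau)\le1$ and $nq(1+\tau)\ge1-\tau$, which gives the claim. ∎

### Proof of Lemma 3

We may assume that $D\ne0$ has $m\ge2$ variables and degree at most $d$, where $d\ge1$. Let $\|D\|$ be the sum of the absolute values of its coefficients.

Fix a Markov chain and a state $v$. For $1\le j\le m$, a *$j$-loop* is a walk $v,s_1,\dots,s_j,v$ in which no $s_i$ equals $v$. Let $\mu_{jk}$ be the sum of the $k$-th powers of the probabilities of all $j$-loops.

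*A polynomial inequality.* Suppose that every $\mu_{j1}$ is positive. Put
$$q_j=\frac{\mu_{j2}}{\mu_{j1}^2},\qquad z_j=\frac{\mu_{j3}}{\mu_{j1}^3},\qquad Y=\prod_jq_j,\qquad K=3d+2,\qquad M=8d\|D\|,$$
$$f=Y^K\big(1-4D(1/q_1,\dots,1/q_m)^2\big)-M^3\sum_j(z_j-q_j^2).$$
This is an integer polynomial in the $q_j$ and $z_j$. We claim that $f>0$ for some chain exactly when $D$ has a root.

If $D(n_1,\dots,n_m)=0$, take a chain made of cycles that meet only at $v$ and are entered with equal probability, with $n_j$ cycles of length $j+1$. Then $q_j=1/n_j$ and $z_j=q_j^2$, so $f=Y^K>0$.

Conversely, suppose that $f>0$. Since every $z_j\ge q_j^2$, we have $|D(1/q)|<1/2$. With $\tau=Y^d/M$ we also have
$$z_j-q_j^2<Y^K/M^3\le\tau^3q_j^2.$$
Lemma 5 gives positive integers $n_j$ with $|n_jq_j-1|\le2\tau$. A monomial of degree at most $d$ has value at most $Y^{-d}$ at $1/q$. Replacing $1/q$ by $n$ multiplies it by a factor between $(1-2\tau)^d$ and $(1+2\tau)^d$. Since $2d\tau\le1$, this factor is within $4d\tau$ of $1$. Hence
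$$|D(n)-D(1/q)|\le4d\tau Y^{-d}\|D\|=1/2.$$
So the integer $D(n)$ has absolute value below $1$, and it is zero.

*From the inequality to a test.* Let $g=f\cdot\prod_j\mu_{j1}^{2K}$, which is an integer polynomial in the $\mu_{jk}$. Give $\mu_{jk}$ weight $k$. In every monomial of $g$, the factors with a given index $j$ have total weight $2K$. In particular, $g=0$ whenever some $\mu_{j1}=0$.

Write $g=\sum_{i=1}^J\pm g_i$, where the $g_i$ are monomials with coefficient $1$, repeated as necessary. Let $F_i$ be the set of closed walks that consist of the following loops, in order.

- First come $J$ loops. The $i$-th is a $2$-loop and the others are $1$-loops.
- Then, for each $j$, come $2K$ $j$-loops. They are divided into consecutive groups, one of size $k$ for each factor $\mu_{jk}$ of $g_i$, and the loops within a group are identical.

A closed walk splits uniquely at its visits to the start state, so the first $J$ loops make the sets $F_i$ disjoint. All these walks have the same length, and membership depends only on the equality pattern. By the Markov property, $\Pr_v(F_i)=\mu_{11}^{J-1}\mu_{21}\,g_i$.

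Let $E_1$ be the union of the $F_i$ with a plus sign and $E_0$ the union of the rest. Then
$${\Pr}_v(E_1)-{\Pr}_v(E_0)=\mu_{11}^{J-1}\mu_{21}\,g.$$
This is positive exactly when every $\mu_{j1}>0$ and $f>0$. ∎

### Proof of Theorem 2

*Membership.* Unsafety is expressed by an existential sentence of polynomial size. Its variables are the probabilities, the rewards, $V^\pi$, the values of all tree nodes, the online policy and that policy's value function. Its constraints are their defining equations and inequalities, together with $V^{\pi'}(s)<V^\pi(s)$ for some $s$.

For hardness we use two published results.

- It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$ [1, Theorem 7].
- Let an integer polynomial have $\nu$ variables, degree $d$ and coefficients of bit size at most $b$. If it is positive on the simplex $\{x\ge0:\sum x_i\le1\}$, its minimum there is at least $2^{-(b+1)d^{\nu+1}}d^{-(\nu+1)d^{\nu+1}}$ [9, Theorem 1].

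*A sum of squares with bounded coefficients.* Take a system as in the first result, and let all variables range over $[0,\infty)$. Enforce $x\in[1/2,2]$ by the equations $2x=1+x'$ and $x+x''=2\cdot1$ with new variables $x',x''$.

Give each equation its own copy of each of its variables, and its own variable standing for the constant $1$. Link consecutive copies by equations, and require the first copy of the constant to equal $1$. Now each variable occurs in at most three equations, and only one equation has a constant term. The sum $G$ of the squared residuals therefore has degree at most $4$ and coefficients bounded by an absolute constant.

Let $\nu$ be the number of variables. If $G<1$, the copies of the constant are at most $\nu+1$. The range equations and links then bound every variable by $6\nu+7\le13\nu$. Apply the second result to $G(13\nu^2x)$. This gives an efficiently computable $k=O(\nu)$ such that, if the system has no solution, $G\ge2^{-2^k}$ on the whole nonnegative orthant.

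*A strict inequality.* With new nonnegative variables $\tau_0,\dots,\tau_k$, put
$$f=\tau_k^2-16\tau_k^4-G-(16\tau_0-1)^2-4\sum_{i<k}(\tau_{i+1}-\tau_i^2)^2.$$
If the system is solvable, a solution together with $\tau_i=16^{-2^i}$ gives $f>0$.

Conversely, $f>0$ implies
$$0<\tau_k<\tfrac14,\qquad\tau_0<\tfrac18,\qquad G<\tau_k^2,\qquad|\tau_{i+1}-\tau_i^2|<\tau_k/2.$$
If $\tau_{i+1}\ge\tau_k$, then $\tau_i^2\ge\tau_{i+1}/2\ge\tau_k^2$. By downward induction, $\tau_i\ge\tau_k$ and $2\tau_{i+1}\le(2\tau_i)^2$ for all $i<k$. Thus $G<\tau_k^2<2^{-2^k}$, and the system is solvable.

Homogenize $f$ to a quartic form $g(x_0,\dots,x_N)$. By continuity, $g$ is positive somewhere on the orthant exactly when $f$ is. Its coefficients are bounded by an absolute constant $J$.

*The test.* Let $S=\{s^*,v,e,e',s_0,\dots,s_N\}$. For a monomial of $g$ with coefficient $\pm j$, form $j$ closed walks from $v$. The $i$-th walk starts with $J$ two-step loops, of which the $i$-th visits $e'$ and the others visit $e$. It ends with four two-step loops through the states indexed by the monomial, in sorted order. Put these walks in $E_1$ if the coefficient is positive and in $E_0$ otherwise.

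In any chain on $S$, let $x_i$, $x_e$ and $x_{e'}$ be the probabilities of the two-step loops through $s_i$, $e$ and $e'$. Then
$${\Pr}_v(E_1)-{\Pr}_v(E_0)=x_e^{J-1}x_{e'}\,g(x),$$
and both probabilities vanish from any other start state. So a witness yields a point where $g>0$.

Conversely, given such a point, scale it so that $\sum x_i=1/2$. Move from $v$ to $s_i$ with probability $x_i$ and to each of $e,e'$ with probability $1/4$, and always return to $v$. This is a witness on $S\setminus\{s^*\}$.

Use this test with $\ell=1$ and the scripts of Theorem 1. The horizon is $2J+28$, so the table has polynomial size. As in the proof of Theorem 1, Lemma 2 shows that the choice function is safe at $\gamma$ exactly when the system has no solution. ∎

### Proof of Theorem 4

**Part (a).** Choose an MDP and a state $s_0$ with loss at least $L_\gamma(\psi)-\eta/4$, and let $\sigma$ be its online policy.

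*Creating a margin.* Put $\lambda=\eta/8$. Multiply the rewards by $1-\lambda$ and add the bonus of Lemma 4. The rewards remain in $[0,1]$, and $\sigma(s)$ now beats every other root action by at least $\mu=\lambda(1-2\gamma)/(1-\gamma)$. The loss at $s_0$ is still at least $L_\gamma(\psi)-\eta/2$. We work with this MDP from now on.

Choose $d$ with $\delta:=2^{1-d}\le\mu/4$. In any MDP with rewards in $[0,1]$, values lie in $[0,2]$, and the rewards after the first $d$ steps contribute at most $\delta$.

Extend $\psi$ at and beyond its leaves by offering $\{0\}$. Let $\phi$ be this extension, or one of the policies $\pi,\sigma$ viewed as offering a single action. Write $V_j(p)$ and $Q_j(p;a)$ for the optimal $j$-step returns from the path $p$ under $\phi$.

*Sampling.* Draw $C$ independent successors for each state-action pair. Hats denote values under the resulting empirical transition probabilities. Define $e_0=0$ and
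$$e_j=|A|\big(C^{-1/2}+4d/C+e_{j-1}\big).$$
We claim that for $j\le d$ and every path $p$, conditionally on the outcomes of any set of at most $2d-j$ draws,
$$\mathbb E\sum_{a\in\phi(p)}\big|\hat Q_j(p;a)-Q_j(p;a)\big|\le e_j.\tag{5}$$

The case $j=0$ is trivial. For the inductive step, let $s'_1,\dots,s'_C$ be the draws for action $a$ at the last state $s$ of $p$. The error for that action is at most
$$\Big|\frac1C\sum_iV_{j-1}(p;a;s'_i)-\sum_{s'}P_{ss'}(a)V_{j-1}(p;a;s')\Big|+\frac1C\sum_i\big|\hat V_{j-1}(p;a;s'_i)-V_{j-1}(p;a;s'_i)\big|.$$
In the first term, the unconditioned draws have variance at most $1$ each and contribute at most $C^{-1/2}$ in expectation. The conditioned draws contribute at most $4d/C$. For the $i$-th summand of the second term, condition on $s'_i$ as well and apply the inductive hypothesis. This proves (5).

*Cutting the MDP.* Keep only the states within $2d$ steps of $s_0$ in the sampled MDP, and make those at distance exactly $2d$ absorbing. This leaves at most $N=\sum_{i\le2d}(|A|C)^i$ states. It changes no $d$-step value at a state within distance $d$ of $s_0$. Let $\hat\sigma$ be the online policy of the cut MDP.

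Run $\sigma$ from $s_0$ for $d$ steps, choosing a uniformly random draw at each step. Conditioning on the run up to a time $j<d$ fixes at most $j$ draws and leaves the others with their original distribution. By (5) and Markov's inequality, the total error of the $d$-step root action values at time $j$ is below $\mu/2$, except with probability at most $2e_d/\mu$. When it is below $\mu/2$, the policy $\hat\sigma$ agrees with $\sigma$ at that state, because $\mu-2\delta\ge\mu/2$.

The two policies thus agree for the first $d$ steps, except with probability at most $2de_d/\mu$. Applying (5) also to $\sigma$ and $\pi$, we obtain for the values in the cut MDP
$$\mathbb E\,\hat V^{\hat\sigma}(s_0)\le V^\sigma(s_0)+e_d+\delta+4de_d/\mu,\qquad\mathbb E\,\hat V^\pi(s_0)\ge V^\pi(s_0)-e_d-\delta.$$
We have $2\delta\le\eta/16$. Choose $C$, depending only on $\gamma$, $\eta$ and $|A|$, so that $2e_d+4de_d/\mu\le\eta/4$. Some outcome of the draws then has loss at least $L_\gamma(\psi)-\eta$.

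For algebraic $\gamma$ and rational $\eta$, the bound $N$ is computable. By [16] one can decide whether some MDP with at most $N$ states has loss above a given rational. Binary search then approximates $L_\gamma(\psi)$.

**Part (b).** Use the test of Lemma 3 with $\ell=1$ and the scripts $w^0=0\,1\,1^k0^k$ and $w^1=1\,0\,0^k1^k$. Write $\Sigma(x)=x+\dots+x^k$. Then $B_0=x(1+\Sigma(y))$ and $B_1=1+x^{k+1}\Sigma(y)$, so
$$\alpha=(1-x)\big(1-\Sigma(x)\Sigma(y)\big).$$
This is nonnegative on $[0,\gamma_k]^2$ and vanishes at $(\gamma_k,\gamma_k)$. If $D$ has no root, Lemma 2(a) gives $L_{\gamma_k}=0$.

If $D$ has a root, apply Lemma 2(b) with $\beta=1$ and $c=\theta/4$, where $\theta=\gamma_k^{2k+2}$. Then $Z_1>Z_0$, and since $B_1\le2$,
$$Z_1\ge-2c+\theta(1-c)=\theta(1/2-c)>0.$$
The loss is $c>4^{-k-2}$. An algorithm separating the two cases would decide whether $D$ has a root, contradicting [13]. ∎
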